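# Three Exponents for Private Quantum Machine Learning: Gate Noise Sets the Data Cost to $K$, $K^{1/2}$ or $K^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum hardware is noisy and differential privacy requires noise, so hardware noise has often been proposed as a privacy resource. We determine how much data it can save. For a circuit with $K$ trainable rotations, each followed by the same arbitrary noise channel, we study the number of records needed to privately match the best parameters in a ball around the initialization. For sufficiently small balls, this number scales as $K$, $K^{1/2}$ or $K^{1/4}$, and two linear conditions on the Kraus operators decide which. Noiseless gates give $K$, amplitude damping and erasure give $K^{1/2}$, and dephasing and local depolarization give $K^{1/4}$. The lower bounds apply to all private algorithms. Both sublinear rates are attained by a parameter-shift rule with no clipping and no additive noise. The rates $K$ and $K^{1/4}$ also hold for global nonconvex optimization over balls of any fixed radius. In the $K^{1/4}$ case, for large $K$, the bounds match in the parameter count, radius, accuracy and privacy budget, up to a factor $\sqrt{\ln(1/\delta)}$.

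## 1 Introduction

Quantum Machine Learning (QML) fits the angles of a quantum circuit to data. When the data describe individuals, the fitted angles should satisfy Differential Privacy (DP) (Dwork et al., 2006). The usual method is DP-SGD (Abadi et al., 2016), whose data requirement grows with the number $K$ of parameters.

Quantum devices supply randomness of their own. Ngo et al. (2026) proposed Q-ShiftDP to use it. They bound the norm of a parameter-shift gradient by a quantity of order $\sqrt K$, and they count shot noise and global depolarizing noise toward the Gaussian noise that DP-SGD would add. Sedrakyan et al. (2026) argue instead that device noise is an inadequate substitute for calibrated noise. Both analyses concern particular mechanisms. They leave open which physical noise makes private training cheaper for the best algorithm, and by how much.

In this work, we answer this question for every noise channel acting after a trainable rotation. Two quantities govern the answer. The first is the largest gradient that one record can produce. The second is the amount of independent noise per parameter that a trained model can tolerate. Their ratio gives the data cost.

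| Type | Examples for $Z$ rotations | Gradient norm | Tolerated noise | Records |
|---|---|---|---|---|
| I | no noise, bit flip | $K^{1/2}$ | $K^{-1/2}$ | $K$ |
| II | amplitude damping, erasure | $1$ | $K^{-1/2}$ | $K^{1/2}$ |
| III | dephasing, local depolarization | $1$ | $K^{-1/4}$ | $K^{1/4}$ |

Type I is the class for which quantum metrology attains the Heisenberg limit (Zhou and Jiang, 2021). Types II and III have the same scaling in metrology, but privacy separates them. We prove the lower bound for every channel of each type. We also give two algorithms: a parameter-shift rule whose exact sampling statistics provide the privacy, and a global optimizer for type III.

The results are worst-case over circuits and asymptotic in $K$ at a fixed noise strength. The benchmark is the optimum of the noisy circuit itself. For type II, the matching upper bound is proved only for small radii.

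## 2 Backgrounds

This section fixes the gate model, the learning problem and the privacy notion. Appendix A states the standard tools we use, and Appendix C discusses related works.

### 2.1 Noisy Quantum Gates

Let $P$ be a Hermitian operator on $\mathbb C^q$ with $P^2=I$, and let $U_t=e^{-itP/2}$. Up to a phase and a rescaling of $t$, this covers all generators with two eigenvalues. Let $\mathcal N(\rho)=\sum_iA_i\rho A_i^\dagger$ be a quantum channel. The *noisy gate* is
$$\mathcal G_t(\rho)=\mathcal N(U_t\rho U_t^\dagger).$$
We assume that $\mathcal G_t$ is not constant in $t$, since otherwise there is nothing to train.

### 2.2 Variational Quantum Machine Learning

A *model* assigns to each record $x$ the loss
$$f_x(\theta)=\operatorname{Tr}\big[O_x\,(\Phi_K\circ\mathcal G_{\theta_K}\circ\cdots\circ\Phi_1\circ\mathcal G_{\theta_1})(\rho_x)\big],\qquad\theta\in\mathbb R^K.$$
Here $\rho_x$ is a state on a register of any finite size, and $O_x$ is an observable with $\|O_x\|\le1$. Each gate acts on a subsystem. The $\Phi_k$ are arbitrary channels that do not depend on $\theta$. A dataset $S=(x_1,\dots,x_N)$ has loss $F_S=\frac1N\sum_jf_{x_j}$. We take the initialization to be $0$, because fixed rotations can be absorbed into the rest of the circuit.

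As a function of one coordinate, $f_x$ has the form $a_0+a_1\cos t+a_2\sin t$ with $a_1^2+a_2^2\le1$. This gives the parameter-shift identity and two bounds:
$$f_x(\theta+se_k)-f_x(\theta-se_k)=2\sin(s)\,\partial_kf_x(\theta),\qquad|\partial_kf_x|\le1,\qquad|\partial_k^2f_x|\le1.\tag{1}$$

### 2.3 Differential Privacy

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one record. Throughout, $0<\varepsilon\le1$ and $\Lambda=\ln(1/\delta)\ge1$.

**Definition 1 (Data cost).** Fix a noisy gate. Let $N^*=N^*(K,r,\alpha,\varepsilon,\delta)$ be the least $N$ such that every $K$-parameter model has an $(\varepsilon,\delta)$-DP algorithm whose output $\hat\theta\in\mathbb R^K$ satisfies
$$\mathbb E\,F_S(\hat\theta)\le\min_{\|\theta\|_2\le r}F_S(\theta)+\alpha\tag{2}$$
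on every dataset of size $N$.

The output may lie outside the ball. It is a single parameter vector, evaluated on the same noisy circuit as the benchmark. The algorithm may use unlimited computation and exact expectation values, so our lower bounds cover every way of exploiting shot noise.

## 3 The Data Cost of Private Training

We first state the classification. We then describe the two effects of gate noise, turn them into algorithms, and prove matching lower bounds. The proofs are collected in Appendix B.

### 3.1 Classification of Noisy Gates

**Definition 2 (Types).** A noisy gate has

- *type I* if $P\notin\operatorname{span}\{A_i^\dagger A_j\}_{i,j}$;
- *type III* if $A_iP\in\operatorname{span}\{A_j\}_j$ for every $i$;
- *type II* otherwise.

Types I and III are disjoint because $P=\sum_iA_i^\dagger(A_iP)$. The type does not depend on the choice of Kraus operators.

**Theorem 1 (Trichotomy).** *For every noisy gate there are constants $c,C>0$ with the following property. Let $r>0$ and $0<\alpha\le c\min(r,1)$, and put $\bar r=\min(r,\sqrt\alpha)$. Let $K$ be sufficiently large in terms of the gate, $r$ and $\alpha$. Let $0<\delta\le\varepsilon/K$.*

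*For type I,*
$$c\,\frac{\bar r^2}{\alpha^{1/2}}\cdot\frac K\varepsilon\;\le\;N^*\;\le\;C\,\frac{r^2}{\alpha^2}\cdot\frac K\varepsilon.$$

*For type II, the lower bound below always holds, and the upper bound holds when $r^2\le c\alpha$:*
$$c\,\frac{\bar r^2}{\alpha^{3/2}}\cdot\frac{K^{1/2}}\varepsilon\;\le\;N^*\;\le\;C\,\frac{r^2}{\alpha^{3/2}}\cdot\frac{K^{1/2}\sqrt\Lambda}\varepsilon.$$

*For type III,*
$$c\,\frac{r^2}{\alpha^{3/2}}\cdot\frac{K^{1/4}}\varepsilon\;\le\;N^*\;\le\;C\,\frac{r^2}{\alpha^{3/2}}\cdot\frac{K^{1/4}\sqrt\Lambda}\varepsilon.$$

The range $r^2/c\le\alpha\le cr$ is nonempty for all small $r$, and in that range the theorem determines the exponent of every gate. No noise that leaves the gate trainable brings the cost below order $K^{1/4}$.

### 3.2 Sensitivity and Noise Tolerance

The first effect of gate noise is to remove $K$ from the gradient bound.

**Lemma 1 (Sensitivity).** *Suppose that the gate has type II or III. Write $P=\sum_{i,j}h_{ij}A_i^\dagger A_j$ with $h$ Hermitian, and let $L=1+\|h\|$. Every model satisfies*
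$$\|\nabla f_x\|_2\le L,\qquad\|\nabla^2f_x\|_{\rm op}\le2L^2.$$

The second effect is specific to type III, where part of the noise acts as a Gaussian error in the rotation angle.

**Lemma 2 (Smoothing).** *Suppose that the gate has type III. There is $\sigma>0$, depending only on the gate, such that every loss has the form*
$$f_x(\theta)=\mathbb E\,g_x(\theta+\sigma Z),\qquad|g_x|\le1,\quad Z\sim N(0,I_K).\tag{3}$$

Additional noise in the parameters is then hard to detect, and so it changes the loss very little.

**Lemma 3 (Noise tolerance).** *Let $\zeta\in\mathbb R^K$ have independent centered coordinates with $\mathbb Ee^{u\zeta_k}\le e^{u^2s^2/2}$ for all real $u$. Then*
$$|\mathbb Ef_x(\theta+\zeta)-f_x(\theta)|\le\Gamma s^2.$$
*One may take $\Gamma=K/2$ for any gate, and $\Gamma=3\sqrt K/\sigma^2$ whenever (3) holds.*

### 3.3 A Parameter-Shift Rule without Additive Noise

Algorithm 1 draws a fresh record and a fresh shift direction for every shot. Each shot then produces a bit whose entire distribution is determined by one gradient coordinate. The shift $\pi/6$ keeps both outcome probabilities in $[1/4,3/4]$. As a result, the privacy analysis needs neither a Gaussian approximation nor a variance estimate.

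> **Algorithm 1: Single-shot parameter shift**
>
> *Input:* dataset $S$, learning rate $\eta$, number of steps $T$, number of shots $N_s$.
>
> Set $\theta_0=0$. For $t=0,\dots,T-1$:
>
> 1. For each $k$, repeat the following $N_s$ times independently. Draw a uniform record $x$ from $S$ and a uniform sign $\varsigma$. Run the circuit at $\theta_t+\varsigma\frac\pi6e_k$ and measure $\{(I\pm O_x)/2\}$ to obtain $y\in\{\pm1\}$. Keep only the product $\varsigma y$.
> 2. Let $\hat g_k$ be twice the mean of the $N_s$ products for coordinate $k$.
> 3. Set $\theta_{t+1}=\theta_t-\eta\hat g$.
>
> *Output:* $\theta_0,\dots,\theta_T$.

**Theorem 2 (Privacy and utility).** *Suppose that the gate has type II or III. Algorithm 1 is $(\varepsilon,\delta)$-DP whenever $N\ge5L\sqrt{TN_s\Lambda}/\varepsilon$. It has the following guarantees for $0<\alpha\le1$.*

*(a) If $4L^2r^2\le\alpha$, take $T=1$, $\eta=2r^2/\alpha$ and $N_s=\lceil32\Gamma r^4/\alpha^3\rceil$. Then $\theta_1$ satisfies (2).*

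*(b) For any $\gamma>0$, take $\eta=1/(2L^2)$, $T=\lceil12L^2/\gamma^2\rceil$ and $N_s=\lceil4T\Gamma\eta^2/\alpha\rceil$. For $J$ uniform on $\{0,\dots,T-1\}$,*
$$\mathbb E\|\nabla F_S(\theta_J)\|_2^2\le\gamma^2,\qquad\mathbb EF_S(\theta_J)\le F_S(0)+\alpha.$$

In both parts the required $N$ is of order $\sqrt\Gamma$. This is $K^{1/2}$ for type II and $K^{1/4}$ for type III.

### 3.4 Global Optimization under Type III Noise

On a large ball, gradient descent can stop far from the optimum. Algorithm 2 avoids this by separating the points at which gradients are evaluated from the iterates that they update.

A gradient evaluated at a random point between the current iterate and an optimum measures the gap between their losses, even without convexity. The optimum is unknown, so we let the exponential mechanism choose the evaluation points. By (3), those points are needed only up to Gaussian noise of constant size per coordinate. The cost of choosing them is therefore independent of $K$.

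Put $\ell=\sqrt2/\sigma$ and define
$$H_S(w)=\frac1N\sum_j\mathbb E\,g_{x_j}(w+Z/\ell),\qquad\eta=\frac\alpha{2\ell^2},\qquad T=\Big\lceil\frac{4r^2\ell^2}{\alpha^2}\Big\rceil,\qquad R=\eta T\ell.$$
Let $\mu_0$ be the law of $(J,w_0,\dots,w_{T-1})$ in which $J$ is uniform on $\{0,\dots,T-1\}$, each $w_t$ is $N(0,\ell^{-2}I_K)$, and all are independent.

> **Algorithm 2: Private selection of evaluation points**
>
> 1. Define $\theta_S(J,w)=-\eta\sum_{t<J}\nabla H_S(w_t)$.
> 2. Draw $(J,w)$ with density proportional to $\exp(-\beta F_S(\theta_S(J,w)))$ relative to $\mu_0$, where $\beta=\varepsilon N/(8(1+\ell R))$.
> 3. Output $\hat\theta=\theta_S(J,w)+\nu Z$, where $\nu=9R\sqrt\Lambda/(\varepsilon N)$ and $Z\sim N(0,I_K)$.

**Theorem 3 (Global optimization).** *Let the losses be any functions of the form (3), and let $0<\alpha\le r/\sigma$. Put $B=r^2/(\sigma^2\alpha)$. Algorithm 2 is $(\varepsilon,\delta)$-DP. For a universal constant $C$, it satisfies (2) whenever*
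$$N\ge\frac C\varepsilon\left(\frac{B\,K^{1/4}\sqrt\Lambda}{\sqrt\alpha}+\frac{(1+B)^4}{\alpha^2}\right).$$

The theorem also applies to classical losses of the form (3). It bounds the number of records, and we make no claim about running time.

### 3.5 Lower Bounds for Every Noise Channel

Each hard model has one layer of $K$ parallel gates and runs one of two experiments at random. The first rewards parameters that correlate with the record. The second penalizes parameters that move far from the initialization, as measured by
$$D(\theta)=\sum_k\sin^2(\theta_k/2).$$

**Lemma 4 (Signal circuit).** *There are models with records $x\in\{\pm1\}^K$ and output*
$$\operatorname{sig}_x(\theta)=\operatorname{Im}\prod_{k=1}^K\big(\operatorname{Re}\xi(\theta_k)+ix_k\operatorname{Im}\xi(\theta_k)\big)\tag{4}$$
*for the following functions $\xi$, where $\kappa>0$ depends only on the gate.*

*(a) For any gate, $\xi(t)=\cos b+i\kappa\sin b\sin t$, with $b=K^{-1/2}$ and $\kappa\le1$.*

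*(b) For a type I gate, $\xi$ is a trigonometric polynomial independent of $K$, with $|\xi|\le1$, $\xi(0)=1$ and $\xi'(0)=i\kappa$. In this case we set $b=1$.*

*In both cases, $W(\theta):=\big(\sum_k(\operatorname{Im}\xi(\theta_k))^2\big)^{1/2}\le C_1b\sqrt{D(\theta)}$, where $C_1$ depends only on the gate.*

**Lemma 5 (Penalty circuit).** *There is a circuit, independent of the record, whose output satisfies*
$$c_1\min\{1,D(\theta)/Q\}\le\operatorname{pen}(\theta)-\operatorname{pen}(0)\le D(\theta)/Q.$$
*One may take $Q=\sqrt K$ for any gate, and $Q=1$ for types I and II. The constant $c_1\in(0,1]$ depends only on the gate.*

The hard datasets are random. Given $\tau>0$, draw independent $z,u_1,\dots,u_N\sim N(0,I_K)$ and set
$$x_j=\operatorname{sign}(\tau z+u_j)\tag{5}$$
coordinatewise. Write $\operatorname{sig}_S=\frac1N\sum_j\operatorname{sig}_{x_j}$.

**Lemma 6 (Signal available to a private algorithm).** *Let $\hat\theta$ be the output of an $(\varepsilon,\delta)$-DP algorithm on the data (5). Let $E\subseteq\mathbb R^K$ be a fixed measurable set on which $W\le W_{\max}$. Then*
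$$\mathbb E[(1_E\operatorname{sig}_S)(\hat\theta)]\le2\varepsilon(1+\tau^2N)\,\mathbb E[(1_EW)(\hat\theta)]+4\delta+2\delta\tau^2N\sqrt K\,W_{\max}.$$

With few records, a private algorithm can collect signal only by making $W$ large, and it then pays more in penalty than it gains. Balancing the two gives the lower bounds of Theorem 1.

## 4 Results for Common Noise Channels

We take $P=Z$, the Pauli operator, and apply Definition 2.

**No noise and bit flips.** The products $A_i^\dagger A_j$ lie in $\operatorname{span}\{I,X\}$, so these gates have type I. A global depolarizing channel before measurement, as considered by Ngo et al. (2026), only rescales each loss and adds a constant. It therefore leaves the cost linear in $K$.

**Amplitude damping and erasure.** For damping strength $0<p<1$, the Kraus operators are $A_0=\operatorname{diag}(1,\sqrt{1-p})$ and $A_1=\sqrt p\,|0\rangle\langle1|$. The products $A_0^\dagger A_0$ and $A_1^\dagger A_1$ span the diagonal matrices, but $A_0Z\notin\operatorname{span}\{A_0,A_1\}$. The gate has type II. The same check applies to erasure with probability $0<p<1$.

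**Dephasing and local depolarization.** Dephasing with probability $0<p<1/2$ has Kraus span $\operatorname{span}\{I,Z\}$ and type III. One may take $\sigma^2=-2\ln(1-2p)$. Every channel of full Kraus rank also has type III. This includes local depolarizing noise, and it shows that type III is the generic case.

## 5 Conclusion

Gate noise can lower the data cost of private training from $K$ to $K^{1/2}$ or $K^{1/4}$, and no further. The Kraus operators determine which case occurs. On small balls, the two sublinear rates require no randomness beyond record sampling, shift directions and measurement outcomes.

Two questions remain. For type II and large radii, our results place the exponent only between $1/2$ and $1$. Our hard instances also use ideal state preparation and global measurements, so restricted architectures may be cheaper. The upper bounds already allow arbitrary noise outside the trainable gates.

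## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- A. Angrisani, M. Doosti and E. Kashefi. A unifying framework for differentially private quantum algorithms. arXiv:2307.04733, 2023.
- R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
- W.-N. Chen, A. Özgür and P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
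- R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications*, 2012.
- R. Demkowicz-Dobrzański and L. Maccone. Using entanglement against noise in quantum metrology. *Physical Review Letters*, 2014.
- Y. Du et al. Quantum noise protects quantum classifiers against adversaries. *Physical Review Research*, 2021.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *Journal of Physics A*, 2008.
- A. Ganesh, D. Liu, S. Oh and A. Thakurta. Private (stochastic) non-convex optimization revisited. arXiv:2302.09699, 2023.
- C. Hirche, C. Rouzé and D. S. França. Quantum differential privacy: an information theory perspective. *IEEE Transactions on Information Theory*, 2023.
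- V. Katariya and M. M. Wilde. Geometric distinguishability measures limit quantum channel estimation and discrimination. arXiv:2004.10708, 2021.
- Y.-A. Ma, T. V. Marinov and T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836, 2022.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. Mukherjee, H. J. Asghar and G. K. Brennen. Answering counting queries with differential privacy on a quantum computer. arXiv:2604.10881, 2026.
- H. M. Ngo, N. Hoang-Xuan, Q. Nguyen, N. Do, I. Shin and M. T. Thai. Q-ShiftDP: a differentially private parameter-shift rule for quantum machine learning. arXiv:2602.02962, 2026.
- I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
- T. Sedrakyan, F. Grosshans and E. Kashefi. Private training in quantum machine learning. arXiv:2606.29293, 2026.
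- R. Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. *Quantum*, 2020.
- L. Zhang, B. Li, K. K. Thekumparampil, S. Oh and N. He. DPZero: private fine-tuning of language models without backpropagation. *ICML*, 2024.
- L. Zhou and M. Ying. Differential privacy in quantum computation. *CSF*, 2017.
- S. Zhou and L. Jiang. Asymptotic theory of quantum channel estimation. *PRX Quantum*, 2021.

# Supplementary Materials

## A Additional Backgrounds

We use basic composition of DP and three standard facts.

**Exponential mechanism** (McSherry and Talwar, 2007). Suppose that a bounded score $q_S$ changes by at most $\Delta$ when one record changes. The law $\mu$ with density proportional to $e^{-\beta q_S}$ relative to a fixed probability measure $\mu_0$ is $(2\beta\Delta,0)$-DP. By the Gibbs variational principle, every probability measure $\mu_1$ satisfies
$$\mathbb E_\mu q_S\le\mathbb E_{\mu_1}q_S+\mathrm{KL}(\mu_1\|\mu_0)/\beta.\tag{6}$$

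**Concentrated privacy** (Bun and Steinke, 2016). An algorithm is $\varrho$-zCDP if its output laws on neighboring datasets have Rényi divergence at most $a\varrho$ at every order $a>1$.

- Such divergence bounds add under adaptive composition.
- Two laws whose likelihood ratio lies in $[e^{-d},e^d]$ have divergence at most $ad^2/2$.
- Adding $N(0,\nu^2I)$ to a vector of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\nu^2)$-zCDP.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\Lambda},\delta)$-DP. Hence $\varrho\le\varepsilon^2/(9\Lambda)$ suffices for $(\varepsilon,\delta)$-DP.

**Gaussian covariance identity** (Nourdin and Peccati, 2012). Let $z,z'$ be independent standard Gaussian vectors. Let $\phi$ and $p$ be smooth and bounded with bounded gradients, and suppose that $\mathbb E\phi(z)=0$. Then
$$\mathbb E[\phi(z)p(z)]=\mathbb E\langle v(z),\nabla p(z)\rangle,\qquad v(z)=\int_0^\infty e^{-t}\,\mathbb E_{z'}(\nabla\phi)\big(e^{-t}z+\sqrt{1-e^{-2t}}\,z'\big)\,dt.\tag{7}$$
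In particular, $\|v(z)\|\le\sup\|\nabla\phi\|$.

## B Proofs

### Proof of Lemma 1

Let $V=\sum_iA_i\otimes|i\rangle$. This is an isometry with $V^\dagger(I\otimes h)V=P$. The isometry
$$V_t=(I\otimes e^{ith/2})\,V\,U_t$$
dilates $\mathcal G_t$, since the additional unitary acts only on the environment. With $a=L/2$, differentiation gives
$$V_t^\dagger V_t'=\tfrac i2U_t^\dagger\big(V^\dagger(I\otimes h)V-P\big)U_t=0,\qquad\|V_t'\|\le a,\qquad\|V_t''\|\le a^2.$$

Purify $\rho_x$ and dilate every $\Phi_k$. Then $f_x=\langle\Psi|O_x\otimes I|\Psi\rangle$, where the unit vector $\Psi(\theta)$ is produced by a sequence of isometries.

Consider two partial derivatives of $\Psi$. Suppose that the last gate differentiated in either of them is differentiated once in one and not at all in the other. The two vectors are then orthogonal: the later isometries cancel in their inner product and leave the factor $V_t^\dagger V_t'=0$.

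Fix a unit vector $v$. The vectors $\partial_k\Psi$ are orthogonal, so $\|\partial_v\Psi\|\le a$. The same bound holds for every initial segment of the circuit. Next,
$$\partial_v^2\Psi=\sum_kv_k^2\partial_k^2\Psi+2\sum_lY_l,\qquad Y_l=v_l\,\partial_l\sum_{k<l}v_k\partial_k\Psi.$$
The $Y_l$ are orthogonal and $\|Y_l\|\le a^2|v_l|$. Hence $\|\partial_v^2\Psi\|\le3a^2$. We conclude that $|\partial_vf_x|\le2a=L$ and
$$|\partial_v^2f_x|\le2\|\partial_v^2\Psi\|+2\|\partial_v\Psi\|^2\le8a^2=2L^2.\qquad\square$$

### Proof of Lemma 2

Let $\mathcal P(\rho)=P\rho P$. Averaging the rotation $U_\zeta$ over $\zeta\sim N(0,\sigma^2)$ gives the channel
$$\mathcal D=\tfrac12(1+e^{-\sigma^2/2})\,\mathrm{id}+\tfrac12(1-e^{-\sigma^2/2})\,\mathcal P.$$
Since $\mathcal P^2=\mathrm{id}$, its inverse as a linear map is $(1+u)\,\mathrm{id}-u\mathcal P$, where $u=(e^{\sigma^2/2}-1)/2$.

The channel $\mathcal N\circ\mathcal P$ has Kraus operators $A_iP$. For type III, the support of its Choi matrix therefore lies in the support of the Choi matrix of $\mathcal N$. It follows that
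$$\mathcal N'=\mathcal N\circ\mathcal D^{-1}=(1+u)\,\mathcal N-u\,\mathcal N\circ\mathcal P$$
is completely positive for small $\sigma>0$. It also preserves the trace.

Thus $\mathcal G_t(\rho)=\mathbb E\,\mathcal N'(U_{t+\zeta}\rho U_{t+\zeta}^\dagger)$. Let $g_x$ be the loss of the circuit with $\mathcal N'$ in place of $\mathcal N$. Applying the identity at every gate gives (3). $\square$

### Proof of Lemma 3

For the first bound, add the coordinates of $\zeta$ one at a time. Each is centered with variance at most $s^2$. By (1) and Taylor's theorem, each changes the expectation by at most $s^2/2$.

For the second bound, put $u=s^4/\sigma^4$. If $Ku>1/2$, then $\Gamma s^2>2$ and the claim is trivial. Otherwise, let $p_k$ be the density of $\zeta_k+\sigma Z_k$ relative to the law of $\sigma Z_k$. Let $\zeta_k'$ be an independent copy of $\zeta_k$, and let $G$ be an independent standard normal variable. Using the subgaussian bound twice,
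$$\mathbb Ep_k^2=\mathbb Ee^{\zeta_k\zeta_k'/\sigma^2}\le\mathbb Ee^{s^2\zeta_k^2/(2\sigma^4)}=\mathbb Ee^{s\zeta_kG/\sigma^2}\le\mathbb Ee^{uG^2/2}=(1-u)^{-1/2}\le e^u.$$
The product density $p$ satisfies $\mathbb E(p-1)^2\le e^{Ku}-1\le2Ku$. Since $|g_x|\le1$, the Cauchy–Schwarz inequality bounds the change in expectation by $\sqrt{2Ku}\le\Gamma s^2$. $\square$

### Proof of Theorem 2

**Privacy.** Condition on the current iterate $\theta$. By (1), a product $\varsigma y$ for coordinate $k$ has mean $\partial_kF_S(\theta)/2$. Its two probabilities are
$$\tfrac12\pm\tfrac14\partial_kF_S(\theta)\in[\tfrac14,\tfrac34].$$
For a neighboring dataset $S'$, the absolute log-likelihood ratio is therefore at most $d_k=|\partial_kF_S(\theta)-\partial_kF_{S'}(\theta)|$. Lemma 1 gives $\sum_kd_k^2\le4L^2/N^2$.

The products within one step are independent, so each step is $(2N_sL^2/N^2)$-zCDP. The whole run is $\varrho$-zCDP with $\varrho=2TN_sL^2/N^2\le\varepsilon^2/(9\Lambda)$.

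**One update.** Write $F=F_S$. By Lemma 1,
$$|F(\theta+v)-F(\theta)-\langle\nabla F(\theta),v\rangle|\le L^2\|v\|^2.\tag{8}$$
The coordinates of $\eta(\hat g-\nabla F)$ are independent and centered. By Hoeffding's lemma, they satisfy the hypothesis of Lemma 3 with $s^2=4\eta^2/N_s$. For $\eta\le1/(2L^2)$, Lemma 3 and (8) give
$$\mathbb E[F(\theta_{t+1})\mid\theta_t]\le F(\theta_t)-\frac\eta2\|\nabla F(\theta_t)\|^2+\frac{4\Gamma\eta^2}{N_s}.\tag{9}$$

**Part (a).** The assumption on $r$ gives $\eta\le1/(2L^2)$. Let $g=\|\nabla F(0)\|$. By (8), the minimum over the ball is at least $F(0)-rg-L^2r^2$. By (9), the expected excess loss is at most
$$rg-\frac{\eta g^2}2+L^2r^2+\frac{4\Gamma\eta^2}{N_s}\le\frac{r^2}{2\eta}+\frac\alpha4+\frac\alpha2=\alpha.$$

**Part (b).** Over $T$ steps, the last terms in (9) sum to at most $\alpha$. Hence $\mathbb EF(\theta_t)\le F(0)+\alpha$ for every $t$. Summing (9) and using $|F|\le1$ gives
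$$\mathbb E\|\nabla F(\theta_J)\|^2\le\frac{2(2+\alpha)}{\eta T}\le\gamma^2.\qquad\square$$

### Proof of Theorem 3

For any $|g|\le1$, the gradient of $w\mapsto\mathbb Eg(w+Z/\ell)$ is $\ell\,\mathbb E[g(w+Z/\ell)Z]$, which has norm at most $\ell$. Since $2/\ell^2=\sigma^2$, we have $F_S(\theta)=\mathbb EH_S(\theta+Z/\ell)$. Both $H_S$ and $F_S$ are therefore $\ell$-Lipschitz. From $\alpha\le r\ell$ we obtain
$$T\le10B/\alpha,\qquad r\le R,\qquad\ell R\le5B.\tag{10}$$

**Privacy.** For fixed $(J,w)$, changing one record moves $\theta_S(J,w)$ by at most $2R/N$. It changes the score $F_S(\theta_S(J,w))$ by at most $2(1+\ell R)/N$. Step 2 is thus $(\varepsilon/2,0)$-DP.

Given $(J,w)$, step 3 is $\varrho$-zCDP with $\varrho=2\varepsilon^2/(81\Lambda)\le(\varepsilon/2)^2/(9\Lambda)$. It is therefore $(\varepsilon/2,\delta)$-DP, and basic composition gives the claim.

**A comparison distribution.** Write $F=F_S$ and $H=H_S$. Let $\theta^*$ minimize $F$ on the ball. We construct a law $\mu_1$, used only in the analysis.

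Start from $\theta_0=0$. Given $\theta_t$, draw $a_t$ uniformly from $[0,1]$ and set
$$m_t=\theta^*+a_t(\theta_t-\theta^*),\qquad w_t\sim N(m_t,\ell^{-2}I),\qquad\theta_{t+1}=\theta_t-\eta\nabla H(w_t).$$
Draw $J$ independently and uniformly from $\{0,\dots,T-1\}$, and let $\mu_1$ be the law of $(J,w)$. Under this law, $\theta_S(J,w)=\theta_J$.

We have $\mathbb E[\nabla H(w_t)\mid m_t]=\nabla F(m_t)$. The fundamental theorem of calculus then gives
$$\mathbb E[\langle\nabla H(w_t),\theta_t-\theta^*\rangle\mid\theta_t]=\int_0^1\langle\nabla F(\theta^*+a(\theta_t-\theta^*)),\theta_t-\theta^*\rangle\,da=F(\theta_t)-F(\theta^*).$$
Consequently,
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\eta\,\mathbb E[F(\theta_t)-F(\theta^*)]+\eta^2\ell^2.$$
Summing over $t$ yields
$$\mathbb E_{\mu_1}F(\theta_J)-F(\theta^*)\le\frac{r^2}{2\eta T}+\frac{\eta\ell^2}2\le\frac\alpha2.\tag{11}$$

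Both $\theta_t$ and $\theta^*$ have norm at most $R$, and hence so does $m_t$. Given the earlier points, $w_t$ is a mixture of Gaussians with such means. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\mu_1\|\mu_0)\le T\ell^2R^2/2.\tag{12}$$

**Utility.** Combining (6), (11), (12) and Lemma 3,
$$\mathbb EF(\hat\theta)-F(\theta^*)\le\frac\alpha2+\frac{4T\ell^2R^2(1+\ell R)}{\varepsilon N}+\frac{243\sqrt K\,R^2\Lambda}{\sigma^2\varepsilon^2N^2}.$$
By (10), the assumed bound on $N$ makes each of the last two terms at most $\alpha/4$. $\square$

### Proof of Lemma 4

**Part (a).** Since $\mathcal G_t$ is not constant, some input state and some $\pm1$-valued measurement give an outcome with mean $a_0+\kappa\cos(t-t_0)$, where $0<\kappa\le1$.

Rotate the input by $\pi$ times a fair random bit, and flip the outcome when that bit is $1$. This removes $a_0$. A further fixed rotation of the input sets $t_0$ to any desired value. One gate can therefore produce a sign with mean $\kappa\sin t$, or one with mean $\kappa\cos t$.

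Use the first version independently on the $K$ gates to obtain signs $y_k$, and output $\sin(b\sum_kx_ky_k)$. Since
$$\mathbb Ee^{ibx_ky_k}=\cos b+ix_k\kappa\sin b\sin\theta_k,$$
the expected output is (4).

**Part (b).** The space $\mathcal S=\operatorname{span}\{A_i^\dagger A_j\}$ contains $I$ and is closed under adjoints. The component of $P$ orthogonal to $\mathcal S$ in the Hilbert–Schmidt inner product is thus Hermitian and traceless. For type I it is nonzero, so it is a positive multiple of $\rho_--\rho_+$ for two states $\rho_\pm$. These satisfy
$$\operatorname{Tr}(\rho_+A_i^\dagger A_j)=\operatorname{Tr}(\rho_-A_i^\dagger A_j)\quad\text{for all }i,j,\qquad\kappa:=\tfrac12\operatorname{Tr}P(\rho_--\rho_+)>0.$$

Let $\psi_\pm$ purify $\rho_\pm$. The families $(A_i\psi_+)_i$ and $(A_i\psi_-)_i$ have the same Gram matrix. Hence some unitary $M$ satisfies $MA_i\psi_+=A_i\psi_-$ for all $i$. Define
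$$\xi(t)=\operatorname{Tr}\big[M\,\mathcal G_t(|\psi_+\rangle\langle\psi_-|)\big]=\sum_i\langle\psi_-|U_t^\dagger A_i^\dagger MA_iU_t|\psi_+\rangle.$$
The Cauchy–Schwarz inequality gives $|\xi|\le1$. The defining property of $M$ and the identity $\sum_iA_i^\dagger A_i=I$ give $\xi(0)=1$ and $\xi'(0)=\frac i2\operatorname{Tr}P(\rho_--\rho_+)=i\kappa$.

For the record $x$, use the input state
$$\frac1{\sqrt2}\Big(|0\rangle\otimes\bigotimes_k\psi_{x_k}+|1\rangle\otimes\bigotimes_k\psi_{-x_k}\Big).$$
Let $X_x=|1\rangle\langle0|\otimes\bigotimes_kM^{x_k}$. After the gates, $X_x$ has expectation $\frac12\prod_k\xi_k$, where $\xi_k=\xi(\theta_k)$ if $x_k=1$ and $\xi_k=\overline{\xi(\theta_k)}$ otherwise. The observable $(X_x-X_x^\dagger)/i$ has norm $1$ and expectation (4).

**The bound on $W$.** In both parts, $\operatorname{Im}\xi$ is $2\pi$-periodic, vanishes at $0$, and has Lipschitz constant $O(b)$. Hence $|\operatorname{Im}\xi(t)|\le C_1b\,|\sin(t/2)|$. $\square$

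### Proof of Lemma 5

**Types I and II.** Apply one gate to half of a maximally entangled state. The output is
$$q^{-1}\sum_i|A_iU_t\rangle\!\rangle\langle\!\langle A_iU_t|,$$
where $|A\rangle\!\rangle$ denotes the vectorization of $A$. Test whether the output lies in the span of the vectors $|A_i\rangle\!\rangle$.

Since $A_iU_t=\cos(t/2)A_i-i\sin(t/2)A_iP$, the test fails with probability $\kappa'\sin^2(t/2)$ for some $\kappa'\in[0,1]$. We have $\kappa'>0$ because the gate does not have type III.

Run this test on all $K$ gates. Output $1$ if any test fails, and $0$ otherwise. Then $\operatorname{pen}(0)=0$ and
$$\tfrac{\kappa'}2\min(1,D)\le1-e^{-\kappa'D}\le\operatorname{pen}(\theta)\le D.$$

**Any gate.** As in the proof of Lemma 4(a), produce independent signs $y_k$ with means
$$\kappa\cos\theta_k=\kappa-2p_k,\qquad p_k=\kappa\sin^2(\theta_k/2).$$
Let $\psi(u)=\max(-1,\min(1,u/6))$ and output $\psi\big((\kappa K-\sum_ky_k)/\sqrt K\big)$. The expected output is multilinear in $p$, with
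$$\frac{\partial\operatorname{pen}}{\partial p_k}=\mathbb E\big[\psi(V_k+K^{-1/2})-\psi(V_k-K^{-1/2})\big],\qquad V_k=\frac{\kappa K-\sum_{l\ne k}y_l}{\sqrt K}.$$
This derivative always lies in $[0,1/(3\sqrt K)]$.

If $\sum_lp_l\le\sqrt K$, then $V_k$ has mean in $[0,3]$ and variance at most $1$. Chebyshev's inequality gives $\Pr[|V_k|\le5]\ge3/4$, so the derivative is at least $1/(4\sqrt K)$. Integrating along the segment from $0$ to $p$ gives
$$\tfrac14\min\{1,\kappa D/\sqrt K\}\le\operatorname{pen}(\theta)-\operatorname{pen}(0)\le D/(3\sqrt K).\qquad\square$$

### Proof of Lemma 6

Expression (4) is multilinear in $x\in[-1,1]^K$. Each factor has modulus at most $1$, so the derivative in $x_k$ is at most $|\operatorname{Im}\xi(\theta_k)|$ in absolute value.

Given $z$, the coordinates of $x_j$ are independent with means $\operatorname{erf}(\tau z_k/\sqrt2)$. These means are centered, $\tau$-Lipschitz functions of $z_k$. Put $\phi_\theta(z)=\mathbb E[\operatorname{sig}_{x_j}(\theta)\mid z]$. Multilinearity and the Efron–Stein inequality give
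$$\mathbb E\phi_\theta(z)=0,\qquad\|\nabla_z\phi_\theta\|\le\tau W(\theta),\qquad\operatorname{Var}(\operatorname{sig}_{x_j}(\theta)\mid z)\le W(\theta)^2.\tag{13}$$
For the rest of the proof, set $\operatorname{sig}$, $\phi$ and $W$ to zero for $\theta\notin E$. The bounds (13) remain valid.

Let $\hat\theta^{(j)}$ be the output after $u_j$ is replaced by an independent copy. It has the same law as $\hat\theta$, and the pair $(z,\hat\theta^{(j)})$ is independent of $u_j$.

Condition on all the Gaussian vectors, and let $X$ be a function of the output with $|X|\le X_{\max}$. Applying DP to the positive and negative parts of $X$, and using $e^\varepsilon-1\le2\varepsilon$, gives
$$\mathbb EX(\hat\theta)\le\mathbb EX(\hat\theta^{(j)})+2\varepsilon\,\mathbb E|X(\hat\theta^{(j)})|+2\delta X_{\max}.\tag{14}$$

**Sampling term.** Apply (14) to $X(\theta)=\operatorname{sig}_{x_j}(\theta)-\phi_\theta(z)$, with $X_{\max}=2$, and average over the Gaussian vectors. The first term on the right vanishes by independence. By (13), the absolute moment is at most $\mathbb EW(\hat\theta)$. Averaging over $j$,
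$$\mathbb E[\operatorname{sig}_S(\hat\theta)-\phi_{\hat\theta}(z)]\le2\varepsilon\,\mathbb EW(\hat\theta)+4\delta.\tag{15}$$

**Population term.** Let $v_\theta$ be the vector field in (7) for $\phi_\theta$, so that $\|v_\theta\|\le\tau W(\theta)$. Put $y_j=\tau z+u_j$. The conditional density of $y=(y_1,\dots,y_N)$ satisfies
$$\nabla_zp(y\mid z)=p(y\mid z)\,\tau\sum_j(y_j-\tau z).$$
Apply (7) for fixed $y$ and $\theta$. Then integrate over $y$ and over the algorithm's output, whose law depends only on $y$. This gives
$$\mathbb E\phi_{\hat\theta}(z)=\tau\sum_j\mathbb E\langle v_{\hat\theta}(z),u_j\rangle.$$

Apply (14) to $X(\theta)=\langle v_\theta(z),u_j\rangle$, with $X_{\max}=\tau W_{\max}\|u_j\|$. At $\hat\theta^{(j)}$, this variable has mean zero and absolute moment at most $\tau\,\mathbb EW(\hat\theta)$. Since $\mathbb E\|u_j\|\le\sqrt K$,
$$\mathbb E\phi_{\hat\theta}(z)\le\tau^2N\big(2\varepsilon\,\mathbb EW(\hat\theta)+2\delta\sqrt K\,W_{\max}\big).$$
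Adding (15) proves the lemma. $\square$

### Proof of Theorem 1

Constants in this proof depend only on the gate.

**Upper bounds.** Theorem 2(a) with $\Gamma=K/2$ gives the bound for type II. Lemma 2 and Theorem 3 give the bound for type III, since the term containing $K^{1/4}$ dominates for large $K$.

For any gate, run the exponential mechanism with score $F_S$, base measure $N(0,\frac\alpha KI)$ and $\beta=\varepsilon N/4$. It is $(\varepsilon,0)$-DP. Apply (6) with $\mu_1=N(\theta^*,\frac\alpha KI)$, where $\theta^*$ minimizes $F_S$ on the ball. By Lemma 3, the expected excess loss is at most
$$\frac\alpha2+\frac{2r^2K}{\alpha\varepsilon N}.$$
This gives the bound for type I.

**The hard model.** Use the circuits of Lemmas 4 and 5 with the following choices.

| Type | Signal | $b$ | $Q$ | $\omega=b\sqrt Q$ | $r_0$ |
|---|---|---|---|---|---|
| I | Lemma 4(b) | $1$ | $1$ | $1$ | $\bar r$ |
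| II | Lemma 4(a) | $K^{-1/2}$ | $1$ | $K^{-1/2}$ | $\bar r$ |
| III | Lemma 4(a) | $K^{-1/2}$ | $K^{1/2}$ | $K^{-1/4}$ | $r$ |

A fair classical bit in the input register selects which experiment to run. For any $0<\lambda\le c_1$, this realizes the loss
$$f_x=\tfrac12(\operatorname{pen}-\lambda\operatorname{sig}_x).$$
Draw the dataset from (5). Since $\operatorname{sig}_x(0)=0$, twice the improvement over the initialization is
$$G_S(\theta):=2(F_S(0)-F_S(\theta))=\lambda\operatorname{sig}_S(\theta)-(\operatorname{pen}(\theta)-\operatorname{pen}(0)).$$

**Improvement available to a private algorithm.** Let $E=\{\theta:D(\theta)\le Q\}$. Outside $E$, Lemma 5 gives $G_S\le\lambda-c_1\le0$. On $E$, we have $W\le C_1\omega\sqrt{D/Q}\le C_1\omega$.

Put $Y=\mathbb E[(1_ED)(\hat\theta)]/Q$ and $\chi=\lambda\varepsilon\tau^2N\omega$. Lemmas 5 and 6, Jensen's inequality and $\delta\le\varepsilon/K$ give
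$$\mathbb EG_S(\hat\theta)\le2C_1(\lambda\omega+\chi)\sqrt Y-c_1Y+\frac4K+\frac{2C_1\chi}{\sqrt K}.$$
Maximizing over $Y$, we obtain
$$\mathbb EG_S(\hat\theta)\le C_2\big(\lambda^2\omega^2+\chi^2+1/K\big).\tag{16}$$

**Improvement available in the ball.** Let $t=r_0/\sqrt K$ and $\theta^\circ_k=t\operatorname{sign}(z_k)$. Then $\|\theta^\circ\|\le r$ and
$$\operatorname{pen}(\theta^\circ)-\operatorname{pen}(0)\le\frac{r_0^2}{4Q}\le\frac\alpha4.$$
For type III, the last inequality uses that $K$ is large.

For a fixed record $x=x_j$, the pairs $(x_k,\theta_k^\circ)$ are independent across $k$. We have $\mathbb Ex_k=0$ and
$$m_\tau:=\mathbb E[x_k\operatorname{sign}z_k]=\tfrac2\pi\arctan\tau.$$
Therefore $\mathbb E\operatorname{sig}_S(\theta^\circ)=\operatorname{Im}(\zeta^K)$, where
$$\zeta=\frac{\operatorname{Re}\xi(t)+\operatorname{Re}\xi(-t)}2+im_\tau\,\frac{\operatorname{Im}\xi(t)-\operatorname{Im}\xi(-t)}2.$$

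*Types II and III.* For fixed $\tau$, we have $\zeta=1+(-\frac12+im_\tau\kappa r_0)/K+o(1/K)$. Hence
$$\operatorname{Im}(\zeta^K)\to e^{-1/2}\sin(m_\tau\kappa r_0).$$
Take $\lambda=c_1$, and let $\tau$ be the least positive solution of $c_1e^{-1/2}\sin(m_\tau\kappa r_0)=5\alpha$. Both $\alpha$ and $\alpha/r_0$ are at most $\max(c,\sqrt c)$. For small $c$, the solution therefore exists and satisfies $\tau\le C_3\alpha/r_0$.

*Type I.* Write $\operatorname{Re}\xi(t)=1-at^2+O(t^3)$, where $a\ge0$ because $|\xi|\le1$. Take $\tau=\pi^2/(4\kappa r_0\sqrt K)$. Then $\zeta=1+(-ar_0^2+i\pi/2)/K+o(1/K)$. Since $r_0\le1$,
$$\operatorname{Im}(\zeta^K)\to e^{-ar_0^2}\ge e^{-a}.$$
Take $\lambda=5e^a\alpha$. For small $c$, this satisfies $\lambda\le c_1$ and $C_2\lambda^2\le\alpha/3$.

In all three cases, for large $K$,
$$\mathbb EG_S(\theta^\circ)\ge4\alpha,\qquad C_2\lambda^2\omega^2\le\alpha/3,\qquad C_2/K\le\alpha/3.$$
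The threshold on $K$ does not depend on $N$, $\varepsilon$ or $\delta$.

**Conclusion.** Suppose that an $(\varepsilon,\delta)$-DP algorithm satisfies (2) on every dataset of size $N$. Averaging (2) over (5) gives
$$\mathbb EG_S(\hat\theta)\ge\mathbb EG_S(\theta^\circ)-2\alpha\ge2\alpha.$$
By (16), it follows that $C_2\chi^2\ge\alpha$. Equivalently,
$$N\ge\frac{\sqrt{\alpha/C_2}}{\lambda\,\varepsilon\,\tau^2\,\omega}.$$
Substituting $\lambda$, $\tau$ and $\omega$ gives, up to constants,
$$\frac{\bar r^2K}{\alpha^{1/2}\varepsilon},\qquad\frac{\bar r^2K^{1/2}}{\alpha^{3/2}\varepsilon},\qquad\frac{r^2K^{1/4}}{\alpha^{3/2}\varepsilon}$$
for types I, II and III, respectively. $\square$

## C Related Works

We discuss classical private optimization first, and then the quantum results closest to ours.

### C.1 Differential Privacy in Classical Machine Learning

Constrained private minimization of convex Lipschitz losses costs order $\sqrt K$ records (Bassily et al., 2014). General excess-risk guarantees for nonconvex losses are nearly linear in $K$ (Ganesh et al., 2023). Assumptions on the trace of the Hessian improve the dimension dependence for convex problems (Ma et al., 2022) and for stationary points (Zhang et al., 2024). Inequality (9) follows the same principle. Theorem 3 obtains a global guarantee, with no convexity or rank assumption.

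Evaluating a gradient at a random point of a segment, so that it measures a difference of losses exactly, is also the basis of the online-to-nonconvex conversion of Cutkosky et al. (2023). Their segments join consecutive iterates. In Algorithm 2 they end at the unknown optimum, and the evaluation points are selected privately.

Lemma 6 is a fingerprinting argument (Bun et al., 2014), in the score-based form of Cai et al. (2023). Privacy from unbiased Bernoulli encodings appears in the Poisson binomial mechanism (Chen et al., 2022).

### C.2 Differential Privacy and Noise in the Quantum Setting

Zhou and Ying (2017), Du et al. (2021) and Hirche et al. (2023) study how noise hides the input state of a quantum computation. For training, Angrisani et al. (2023), Ngo et al. (2026) and Sedrakyan et al. (2026) use bounds on quantum gradients that grow with the parameter count. Mukherjee et al. (2026) analyze the privacy gained by measuring a uniformly random record. Single-shot gradient estimates with sampled shift terms appear in Sweke et al. (2020). To our knowledge, earlier work does not give matching bounds on the data cost of private training as a function of the gate noise.

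Three of our tools come from quantum metrology. The dilation in Lemma 1 is due to Fujiwara and Imai (2008), and Demkowicz-Dobrzański and Maccone (2014) used it for sequential protocols. Lemma 2 is a Gaussian form of the classical simulation method described by Demkowicz-Dobrzański et al. (2012). The states in Lemma 4(b) are the code states of Zhou and Jiang (2021), who proved that the type I condition characterizes Heisenberg scaling.

The type III condition is also known there, as finiteness of the right-logarithmic-derivative Fisher information of the gate (Katariya and Wilde, 2021). Theorem 1 shows that these two conditions together determine the exponent of private training on small balls.
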